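\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ld}{\leq_{\mathrm{disp}}}
\newcommand{\ii}{\mathrm{i}}

\title{A Necessary and Sufficient Condition for Lehmann Precision to Order Linear Sensing Networks with Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines where in a sensing network less noise guarantees a better estimate. The network is linear and has arbitrary size and topology. Its noises are independent and log-concave, the target is scalar, and the polls are fixed in advance. Noise laws are compared by Lehmann precision, and the noise may enter before the sensors. We prove that more precision at a node never increases the optimal risk under a convex loss if and only if the coefficient of that noise in the Kalman estimation error cannot change sign as the noise variances vary. All nodes have this property exactly when the part of the network relevant to the target is series-parallel. This covers filtering of a scalar autoregressive source through any tree hierarchy. The proof rests on a correlation inequality of FKG type that needs no lattice.
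\end{abstract}

\section{Introduction}

This paper gives an exact condition under which less noise inside a linear sensing network yields better estimates. Such a condition lets a designer rank networks without computing the optimal estimator, which for non-Gaussian noise involves high dimensional integrals.

The question comes from the discussion of hierarchical sensing in Krishnamurthy \cite{Kri18}. There a signal passes through $l$ copies of a confusion matrix $M$ before reaching a sensor $B$, giving the observation matrix $M^lB$. Blackwell dominance \cite{Bla53} accounts for noise applied after the sensor. Noise applied before the sensor can be beneficial \cite{RBO17}. It was proposed in \cite{Kri18} to compare such networks by Lehmann precision \cite{Leh88}. That proposal assumes that the end-to-end observation laws are already Lehmann ordered. It leaves open when more precise links make a better network.

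The theory of Lehmann precision \cite{Leh88,Per00,Jew07,QS09,AL18,DOS21,CK26} compares experiments about an ordered state. Inside a network, a noise perturbs a hidden vector that has no natural order. Three cases are understood. For Gaussian noise, smaller variances give Blackwell dominance in every linear model \cite{HT74}. Along a single chain the noises add, and convolution with a log-concave density preserves Lehmann precision \cite{LT81}. Repeated measurements of a scalar state, and one step of the optimal filter, are compared in \cite{Kri20}. That paper names vector states and multi-step filtering as its two limitations.

Theorem \ref{thm:main} is the main result. It covers every linear network with independent log-concave noises, a scalar target and polls fixed in advance. Lehmann precision at a node orders the optimal risk, for all such noise laws, if and only if the node is \emph{sign consistent}. This property depends only on the gains of the network and can be read from the Gaussian case. At any other node, an arbitrarily narrow Gaussian noise can be strictly worse than an arbitrarily wide Laplace noise. The key tool is a correlation inequality for log-concave measures (Theorem \ref{thm:fkg}).

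Two further results complete the picture. Theorem \ref{thm:sp} identifies the networks in which every node is sign consistent. Theorem \ref{thm:finite} returns to the finite state hierarchy of \cite{Kri18}, whose sensors need not be additive. It gives the exact condition for one totally positive confusion matrix to be more precise than another in front of every totally positive sensor.

\section{The Hierarchical Sensing Model}

Consider $n$ nodes, numbered so that each listens only to earlier ones:
\begin{equation}\label{eq:net}
z_j=\sum_{i<j}g_{ji}z_i+w_j,\qquad j=1,\dots,n.
\end{equation}
The gains $g_{ji}$ are known real numbers and $w_1,\dots,w_n$ are independent noises. A source is a node that listens to no other. A sensor is a node whose value is polled. Let $y$ be the vector of polled values, and let the target $x$ be any linear combination of node values. Solving (\ref{eq:net}) gives
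\begin{equation}\label{eq:model}
y=Aw,\qquad x=b'w,
\end{equation}
where $'$ denotes transpose. The main result holds for every matrix $A$ and vector $b$. Throughout, increasing means non-decreasing.

We use two performance measures. For a convex loss $\ell\geq0$ of polynomial growth, the optimal risk is
\[
R_\ell=\inf_{\hat x}\E\,\ell\big(x-\hat x(y)\big),
\]
where the infimum is over all measurable estimators. The choice $\ell(t)=t^2$ gives the minimum mean square error (MMSE).

A \emph{monotone decision problem} has actions $u\in\{1,\dots,U\}$, a reward with $r(x,u+1)-r(x,u)$ increasing in $x$, and a weight $\omega\geq0$ with $\E\,\omega(x)=1$. We assume that each $\omega(x)r(x,u)$ is integrable. Its optimal reward is
\[
J=\sup_{\mu}\E\big\{\omega(x)\,r(x,\mu(y))\big\}.
\]
The weight changes the prior of $x$. If $x$ is a Gaussian source, it can produce any prior density.

Let two noises $w,\bar w$ have distribution functions $F,\bar F$. Write $w\ld\bar w$ if $\bar F^{-1}-F^{-1}$ is increasing on $(0,1)$. For log-concave noise, this dispersive order says that $s+w$ is more Lehmann precise about $s$ than $s+\bar w$ \cite{Leh88}.

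\emph{Remark. Markov source}: The additive noise version of the hierarchy in \cite{Kri18} is
\begin{equation}\label{eq:chain}
x_{k+1}=a\,x_k+v_k,\quad z_{k,0}=x_k,\quad z_{k,l}=g\,z_{k,l-1}+m_{k,l},\quad y_k=z_{k,l_k}+n_k,
\end{equation}
where level $l_k$ is polled at time $k$. For a fixed schedule $(l_k)$ and any finite horizon, this has the form (\ref{eq:net}). The vector $w$ collects $x_0$, the process noises $v_k$, the link noises $m_{k,l}$ and the sensor noises $n_k$.

\section{Main Structural Result}

\begin{definition}[Sign consistency]\label{def:sc}
A nonzero vector $c$ with $Ac=0$ is an \emph{invisible disturbance}. It is \emph{elementary} if no invisible disturbance has a strictly smaller support. Node $e$ is \emph{sign consistent} if $c_e\,(b'c)$ does not take both a positive and a negative value as $c$ ranges over the elementary disturbances.
\end{definition}

Adding $c$ to the noise vector leaves all polls unchanged and moves the target by $b'c$. Up to scaling there are finitely many elementary disturbances. Elementary vectors are studied in \cite{Roc69}. For graphs, sign consistency corresponds to the confluent edges of \cite{Duf65} and the conformal arcs of \cite{GV85}.

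We compare two networks with the same $(A,b)$ and noise vectors $w$ and $\bar w$. A bar marks quantities of the second network. The assumptions are:
\begin{itemize}
\item[\bf(A1)] [Log-concave noise] In each network the noises are independent and have log-concave densities.
\item[\bf(A2)] [Lehmann precision] $w_e\ld\bar w_e$ for every node $e$.
\item[\bf(A3)] [Sign consistency] Every node at which the two noise laws differ is sign consistent.
\end{itemize}
When the noises are centered Gaussian with positive variances $D=(D_1,\dots,D_n)$, the error of the Kalman estimate is linear in $w$. Define its coefficients by
\[
x-\E\{x|y\}=\sum_e k_e(D)\,w_e .
\]

\begin{theorem}[Lehmann precision in linear networks]\label{thm:main}
Consider the model (\ref{eq:model}).
\begin{enumerate}
\item Sufficiency: Under A1, A2 and A3, $R_\ell\leq\bar R_\ell$ for every convex loss $\ell\geq0$ of polynomial growth. If in addition $b_e=0$ wherever the noise laws differ, then $J\geq\bar J$ in every monotone decision problem.
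\item Necessity: Suppose node $e$ is not sign consistent. Fix any nondegenerate Gaussian law and any Laplace law. Then there are log-concave laws for the other noises, all Gaussian except one, such that the MMSE is strictly larger when $w_e$ has the Gaussian law than when it has the Laplace law.
\item Gaussian test: Node $e$ is sign consistent if and only if $k_e(D)$ does not take both signs as $D$ ranges over $(0,\infty)^n$.
\end{enumerate}
\end{theorem}

Section \ref{sec:proof} contains the proofs of this theorem and of the results stated below.

\subsection*{Discussion}

1. {\bf Assumptions}: A1 allows Gaussian, uniform, exponential, Laplace and logistic noises, with different laws at different nodes. It is the additive noise form of the total positivity assumptions in \cite{Kri18}.

Statement 2 shows that A3 cannot be weakened, because a wide Laplace law is more dispersed than a narrow Gaussian. Indeed, $w\ld\bar w$ holds when the density of $w$ at each quantile is at least that of $\bar w$. For a Gaussian with standard deviation $\sigma$, the density at quantile $p$ is concave in $p$. For a Laplace law with scale $\beta$ it equals $\min(p,1-p)/\beta$. Comparing the two at $p=1/2$ shows that $\beta\geq\sigma\sqrt{\pi/2}$ suffices.

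The rewards $r(x,1)=0$ and $r(x,2)=\phi(x)-\lambda$, with $\phi$ increasing and $\omega=1$, give $J=\E(\E\{\phi(x)|y\}-\lambda)^+$. So the second part of Statement 1 includes convex dominance of conditional means, the property studied in \cite{Kri20}.

\medskip
2. {\bf Hierarchical sensing and filtering}: In a tree, A3 holds automatically.

\begin{corollary}\label{cor:tree}
Suppose each node in (\ref{eq:net}) listens to at most one node, and the target is the value of a node. Then every node is sign consistent. In particular, consider (\ref{eq:chain}) with any fixed polling schedule. Under A1 and A2, the optimal filtering, prediction and smoothing risks satisfy $R_\ell\leq\bar R_\ell$ at every time.
\end{corollary}

The prior, the process noise, the link noises and the sensor noises may all differ between the two networks. Summing over time orders the discounted risk of every schedule, and hence of the best open loop schedule.

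\medskip
3. {\bf Which networks are sign consistent at every node?} Give the target the label $0$. The minimal supports of the nonzero vectors $(b'c,c)$ with $Ac=0$ are the circuits of a matroid on $\{0,1,\dots,n\}$. Let $\mathcal M$ be its connected component containing $0$. A matroid is \emph{series-parallel} if it is built from one element by series and parallel extensions.

\begin{theorem}\label{thm:sp}
Every node is sign consistent if and only if $\mathcal M$ is series-parallel. Hence this condition is necessary and sufficient for the MMSE to be ordered for all pairs of noise vectors satisfying A1 and A2.
\end{theorem}

For graphs, the first assertion goes back to Duffin \cite{Duf65}. The second is an estimation counterpart of the fact that series-parallel networks are those free of Braess's paradox \cite{Mil06}.

\emph{Examples}. (i) One averaging node can destroy the ordering. Let
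\[
x=w_1,\qquad z_2=x+w_2,\qquad z_3=z_2+w_3,\qquad z_4=\tfrac12(x+z_2)+w_4,
\]
and poll $z_3$ and $z_4$. The elementary disturbances with $b'c=1$ are
\[
(1,0,-1,-1),\qquad(1,-1,0,-\tfrac12),\qquad(1,-2,1,0).
\]
Nodes 1, 2 and 4 are sign consistent and node 3 is not. So a noisier link from $z_2$ to $z_3$ can lower the MMSE.

(ii) Consider a target with random initial position and random constant velocity. Its position is measured in noise at times $0,\dots,N$, and the position at time $N$ is to be estimated. The elementary disturbances move the trajectory by a constant or by a multiple of $k\mapsto k-j$, $0\leq j\leq N$. Comparing signs at times $e$ and $N$ shows that exactly the last two measurements are sign consistent.

(iii) Consider noisy relative measurements on the edges of a connected graph, with target $z_s-z_t$. The invisible disturbances are the edge differences of node potentials, and the elementary ones correspond to minimal cuts. An edge $uv$ can fail to be sign consistent only if there are disjoint paths from $s$ to $u$ and from $t$ to $v$, and also disjoint paths from $s$ to $v$ and from $t$ to $u$. In a rectangular grid with $s,t$ on the boundary, planarity rules this out for every boundary edge. Thus Statement 1 also applies in networks that are far from series-parallel.

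\medskip
4. {\bf Blackwell dominance and Lehmann precision}: If $\bar w_e$ is $w_e$ plus an independent noise, then $\bar y$ can be simulated from $y$ in any linear network. A2 is much weaker. For example, it orders uniform noises of widths $1$ and $3/2$. The second is not the first plus an independent noise, as the characteristic functions at $2\pi$ show.

\medskip
5. {\bf Finite state hierarchies}: With a non-additive sensor, noise can help even in a chain. A threshold sensor cannot separate two states on the same side of its threshold unless noise is added first. The next result says exactly when this effect is absent for all totally positive sensors.

A matrix is TP2 if its second order minors are nonnegative. For TP2 stochastic matrices with $X$ rows, write $B\geq_L\bar B$ if rows $i,i+1$ of $B$ Blackwell dominate rows $i,i+1$ of $\bar B$ for every $i<X$. This is Lehmann's order with randomization allowed \cite{Jew07}.

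\begin{theorem}\label{thm:finite}
Let $M,\bar M$ be $X\times X$ TP2 stochastic matrices.
\begin{enumerate}
\item $MB\geq_L\bar MB$ for every TP2 stochastic $B$ if and only if, for all $i<X$ and all nonnegative monotone vectors $f$,
\begin{equation}\label{eq:copos}
\big|(\bar Mf)_{i+1}-(\bar Mf)_i\big|\,(Mf)_i\;\leq\;\big|(Mf)_{i+1}-(Mf)_i\big|\,(\bar Mf)_i .
\end{equation}
\item Suppose all entries and second order minors of $M$ are positive. Then there is a finite depth $l_*$ such that $M^lB\geq_LM^{l+1}B$ for every TP2 stochastic $B$ exactly when $l\geq l_*$. If also $X\geq3$ and $M$ is invertible, no depth has the corresponding property for Blackwell dominance.
\end{enumerate}
\end{theorem}

Expanding $f$ in step vectors turns (\ref{eq:copos}) into copositivity of $2(X-1)$ matrices. This links the two conditions of \cite{Kri18}: Lehmann precision in front of every sensor is a copositive dominance condition on the network.

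\medskip
6. {\bf Scope}: Theorem \ref{thm:main} does not cover polls chosen by feedback from earlier observations. Statement 2 changes the law at one node and gives no lower bound on the size of the reversal. It does not address models in which all nodes must share one noise law.

\section{Proof of Main Result Theorem \ref{thm:main}}\label{sec:proof}

The idea is as follows. A linear change of the observations makes the internal noise $w_e$ the noise of one last measurement $s+w_e$. Conditionally on the other measurements, the comparison is then scalar, provided that $x$ is stochastically monotone in $s$. The difficulty is to prove this monotonicity, since the conditional law lives on an arbitrary affine subspace.

We do so by taking an extremal counterexample and cutting it by hyperplanes. This strategy is borrowed from the localization method \cite{LS93,FG04}. The search for a coordinate on which conditioning has a favorable sign is in the spirit of \cite{FM92}.

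\subsection{Notation and Definitions}

Let $a_1,\dots,a_m$ be nonzero vectors that span $\R^d$. A nonzero $c\in\R^d$ is an \emph{elementary direction} if the $a_i$ with $a_i'c=0$ span a space of dimension $d-1$. A probability density is \emph{admissible} if it is proportional to $\prod_ip_i(a_i'\theta)$ with log-concave functions $p_i\geq0$. We write $\partial_c$ for the derivative in direction $c$.

Under A1, the conditional law of $w$ given $y$ is admissible on a translate of $\ker A$, with the nonconstant coordinates as the functionals $a_i$. Its elementary directions are the elementary disturbances of Definition \ref{def:sc}.

\subsection{Three key results}

\begin{theorem}[Correlation inequality]\label{thm:fkg}
Let $\theta$ have an admissible density, and let $f,g$ be square integrable $C^1$ functions. Suppose that for every elementary direction $c$,
\begin{equation}\label{eq:hyp}
\partial_cf(\theta_1)\,\partial_cg(\theta_2)\geq0\qquad\text{for all }\theta_1,\theta_2.
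\end{equation}
Then $\Cov(f,g)\geq0$.
\end{theorem}

With the functionals $\theta_i$ and $\theta_i-\theta_j$, this gives the FKG inequality \cite{FKG71} for convex gradient interactions. On the hyperplane $\sum_i\theta_i=0$, it gives the negative association of independent log-concave variables conditioned on their sum \cite{JP83}. We have not seen the general statement before.

\begin{proof}
{\bf Step 1. Reduction.} By dominated convergence, we may restrict each $p_i$ to a compact interval $I_i$ in the interior of its support. On $I_i$, the convex function $-\log p_i$ is a uniform limit of smooth strictly convex functions. So we may assume that $p_i=e^{-H_i}$ on $I_i$, where $H_i$ is smooth and its derivative $h_i$ is strictly increasing. Put $H(\theta)=\sum_iH_i(a_i'\theta)$.

Let $\mathcal K$ be the family of nonempty polytopes
\[
K=\{\theta:\ \alpha_i\leq a_i'\theta\leq\beta_i\text{ for all }i\},\qquad[\alpha_i,\beta_i]\subseteq I_i .
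\]
The parameters $(\alpha,\beta)$ for which $K$ is nonempty form a compact set. Let $\nu_K$ be the probability measure on $K$ with density proportional to $e^{-H}$ with respect to Lebesgue measure on the affine hull of $K$. We show that the covariance is nonnegative under every $\nu_K$.

{\bf Step 2. The measure $\nu_K$ is weakly continuous in $(\alpha,\beta)$.} Let the parameters of $K_k$ converge to those of $K$. Let $V$ be the linear space parallel to the affine hull of $K$. Call one of the $2m$ inequalities tight if it is an equality throughout $K$. The normals of tight inequalities are orthogonal to $V$, and the other inequalities are strict on the relative interior of $K$.

Slice $K_k$ by translates of $V$. A translate that meets $K_k$ satisfies the inequalities of $K_k$ with tight indices everywhere, so its slice is cut out by the remaining inequalities alone. By compactness, $\sup_{\theta\in K_k}\operatorname{dist}(\theta,K)\to0$. Project the nonempty slices orthogonally onto the affine hull of $K$. They become polytopes with fixed normals whose offsets converge to those of $K$, uniformly over slices. Along any sequence of slices, the indicator functions therefore converge almost everywhere to that of $K$.

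It follows that the normalized measures with density $e^{-H}$ on the slices converge weakly to $\nu_K$, uniformly over slices. For large $k$ all nonempty slices have dimension $\dim V$, so by Fubini's theorem $\nu_{K_k}$ is a mixture of these measures. This proves continuity.

{\bf Step 3. An extremal counterexample.} Suppose the minimum of $\Cov_{\nu_K}(f,g)$ over $\mathcal K$ is negative. Among the minimizers, choose $K$ with the least total variance $\E\|\theta-\E\theta\|^2$. Step 2 shows that this choice is possible. From now on, expectations are under $\nu_K$, and $V$ is as in Step 2. Let $N$ be the set of $i$ for which $a_i'\theta$ is not constant on $K$. Then $N$ is nonempty and $V=\{c:a_i'c=0\text{ for }i\notin N\}$.

For $i\in N$ and $t$ in the interior of the range of $a_i'\theta$ on $K$, define
\[
\delta_f(i,t)=\Cov\big(f,1\{a_i'\theta>t\}\big),\qquad\delta_g(i,t)=\Cov\big(g,1\{a_i'\theta>t\}\big).
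\]
The hyperplane $a_i'\theta=t$ splits $K$ into $K^+,K^-\in\mathcal K$, with masses $p$ and $1-p$ in $(0,1)$. The law of total covariance gives
\[
\Cov_{\nu_K}(f,g)=p\Cov_{\nu_{K^+}}(f,g)+(1-p)\Cov_{\nu_{K^-}}(f,g)+\frac{\delta_f\,\delta_g}{p(1-p)} .
\]
If $\delta_f\delta_g\geq0$, then both halves are minimizers. Their means differ, so one of them has smaller total variance than $K$. This contradicts the choice of $K$. Hence $\delta_f\delta_g<0$ for all such $i$ and $t$.

By continuity in $t$, $\delta_f(i,t)$ has a sign $\epsilon_i\in\{-1,1\}$ that does not depend on $t$, and $\delta_g(i,t)$ has sign $-\epsilon_i$. For continuous increasing $h$ we have $\Cov(f,h(a_i'\theta))=\int\delta_f(i,t)\,dh(t)$. So for continuous strictly increasing $h$ and $i\in N$,
\begin{equation}\label{eq:signs}
\epsilon_i\Cov\big(f,h(a_i'\theta)\big)>0>\epsilon_i\Cov\big(g,h(a_i'\theta)\big).
\end{equation}

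{\bf Step 4. An elementary direction.} Consider the cone
\[
C=\{c\in V:\ \epsilon_i\,a_i'c\geq0\text{ for all }i\in N\}.
\]
By (\ref{eq:signs}) with $h(t)=t$, it contains the nonzero vector $\Cov(\theta,f)$. It contains no line, because the $a_i$ span $\R^d$. So it has an extreme ray, generated by some $c$. The constraints active on this ray, together with those defining $V$, cut out a line. Thus $c$ is an elementary direction.

{\bf Step 5. Contradiction.} Apply the divergence theorem on $K$, within its affine hull, to the vector field $(f-\E f)e^{-H}c$. This gives
\begin{equation}\label{eq:div}
\E\,\partial_cf=\sum_{i\in N}(a_i'c)\Cov\big(f,h_i(a_i'\theta)\big)+\sum_{S}\kappa_S\,(n_S'c)\,\big(\E_{\nu_S}f-\E f\big).
\end{equation}
Here $S$ ranges over the facets of $K$, $n_S\in V$ is the outward normal, and $\kappa_S>0$. The first sum is positive by (\ref{eq:signs}), since $c\in C$ and some $a_i'c$ is nonzero.

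On each facet $S$, some $a_i'\theta$ with $i\in N$ attains its maximum or its minimum over $K$. In the first case $n_S'c$ is a positive multiple of $a_i'c$, so $\epsilon_in_S'c\geq0$. Also, by Step 2, $\nu_{K^+}\to\nu_S$ as $t$ increases to the maximum. Since $\E_{\nu_{K^+}}f-\E f=\delta_f/p$, we get $\epsilon_i(\E_{\nu_S}f-\E f)\geq0$. In the second case both inequalities are reversed. So every facet term in (\ref{eq:div}) is nonnegative, and $\E\,\partial_cf>0$.

The same argument applied to $g$ gives $\E\,\partial_cg<0$. This contradicts (\ref{eq:hyp}).
\end{proof}

\begin{theorem}[Monotone regression]\label{thm:reg}
Let $\theta$ have an admissible density. Let $x,s$ be affine functions of $\theta$ with $\partial_cx\,\partial_cs\geq0$ for every elementary direction $c$. Let $\E_\omega$ denote expectation after reweighting by $\omega(x)\geq0$, where $\E\,\omega(x)=1$. Then for every increasing $\phi$ with $\E_\omega|\phi(x)|<\infty$, the function $\E_\omega\{\phi(x)|s\}$ has an increasing version.
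\end{theorem}

\begin{proof}
The claim is trivial if $x$ or $s$ is constant. Otherwise append their linear parts to the list $a_1,\dots,a_m$. Any new elementary direction has $\partial_cx=0$ or $\partial_cs=0$, so the hypothesis still holds. Conditioning $(x,s)$ on a rectangle of positive probability now preserves admissibility. Apply Theorem \ref{thm:fkg} to smooth increasing functions of $x$ and of $s$, and pass to the limit. It follows that on every such rectangle, the events $\{x>t_1\}$ and $\{s>t_2\}$ are nonnegatively correlated.

We use the following fact twice. Suppose an integrable function of a real random variable has an average over $I_1$ that is at most its average over $I_2$, whenever $I_1<I_2$ are adjacent intervals of positive probability. Then it has an increasing version. Indeed, its conditional expectations on dyadic partitions are increasing (join each null cell to a neighbor), and they converge almost surely.

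Fix adjacent intervals $I_1<I_2$, both of positive probability after reweighting, and condition on $s\in I_1\cup I_2$. The correlation property and the fact above show that $q(x)=\PP(s\in I_2|x)$ has an increasing version. Reweighting by $\omega(x)$ does not change $q$. Two increasing functions of $x$ are nonnegatively correlated under any law. Applying this to $\phi$ and $q$ gives
\[
\E_\omega\{\phi(x)|s\in I_1\}\leq\E_\omega\{\phi(x)|s\in I_2\}.
\]
A second use of the fact completes the proof.
\end{proof}

The third result is Lehmann's scalar theorem in Bayesian form \cite{Leh88,Per00,AL18}. We include the short proof.

\begin{theorem}[Scalar comparison]\label{thm:scalar}
Let $s$ have any law. Let $w\ld\bar w$ have log-concave densities and be independent of $s$. Suppose the integrable rewards $r(s,u)$ have increasing differences $m_u(s)=r(s,u+1)-r(s,u)$. Then the optimal reward from observing $s+w$ is at least that from observing $s+\bar w$.
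\end{theorem}

\begin{proof}
By log-concavity, the posterior of $s$ given $s+\bar w=t$ increases with $t$ in the likelihood ratio order. So each $\E\{m_u(s)|s+\bar w=t\}$ is increasing, and so is the largest optimal action. This rule chooses an action above $u$ when $s+\bar w>\bar t_u$, for some thresholds $\bar t_1\leq\dots\leq\bar t_{U-1}$ in $[-\infty,\infty]$.

Choose $t_1\leq\dots\leq t_{U-1}$ with $\PP(s+w>t_u)=\PP(s+\bar w>\bar t_u)$, and use these thresholds on $s+w$. The gain in reward is
\[
\sum_u\E\{m_u(s)\psi_u(s)\},\qquad\psi_u(s)=\bar F(\bar t_u-s)-F(t_u-s),\qquad\E\,\psi_u(s)=0 .
\]
A term vanishes if its threshold probability is $0$ or $1$, so assume that both thresholds are finite. Suppose $\psi_u(s_1)<0<\psi_u(s_2)$. Choose $p_1,p_2$ with
\[
\bar F(\bar t_u-s_1)<p_1<F(t_u-s_1),\qquad F(t_u-s_2)<p_2<\bar F(\bar t_u-s_2).
\]
Then $\bar F^{-1}-F^{-1}$ exceeds $\bar t_u-t_u$ at $p_1$ and is below it at $p_2$. Hence $p_1>p_2$, and so $s_1<s_2$. Thus $\psi_u$ changes sign at most once, from negative to positive. As it has mean zero and $m_u$ is increasing, $\E\{m_u\psi_u\}\geq0$.
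\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If column $e$ of $A$ is nonzero, invertible row operations bring the observation to the form
\begin{equation}\label{eq:split}
y=(y^\circ,\ s+w_e),
\end{equation}
where $y^\circ$ and $s$ are linear in the other noises $w_{-e}$. We use this form in Statements 1 and 2.

\medskip
\emph{Statement 1 (Sufficiency).} Sign consistency does not depend on the noise laws. So we may change them one at a time, and assume that they differ only at node $e$.

Suppose first that column $e$ of $A$ is zero. If $b_e=0$, there is nothing to prove. Otherwise only $R_\ell$ is at issue, and we may center both noises. The quantile coupling gives $\bar w_e=w_e+d(w_e)$, with $d$ increasing and of mean zero. Let $\dot\ell$ be the right derivative of $\ell$. For any number $t$, convexity gives
\[
\E\,\ell(t+b_e\bar w_e)-\E\,\ell(t+b_ew_e)\geq\E\big\{b_e\dot\ell(t+b_ew_e)\,d(w_e)\big\}\geq0 .
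\]
The last inequality holds because $b_e\dot\ell(t+b_ew_e)$ and $d(w_e)$ both increase with $w_e$. Conditioning on $w_{-e}$ gives $R_\ell\leq\bar R_\ell$.

Now suppose that (\ref{eq:split}) holds and $b_e=0$. Then $(x,s,y^\circ)$ has the same law in both networks and is independent of the noise at $e$. Let $L^\circ$ be the kernel of the map $w_{-e}\mapsto y^\circ$. Given $y^\circ$, the vector $w_{-e}$ has an admissible density on a translate of $L^\circ$, with the coordinates as functionals. (If $L^\circ=\{0\}$, then $x$ is known and the claim is trivial.)

Setting $c_e=-\partial_cs$ identifies $L^\circ$ with $\ker A$. An elementary direction of $L^\circ$ spans a line cut out by vanishing coordinates, so it becomes an elementary disturbance. Along it,
\[
\partial_cx\,\partial_cs=-c_e\,(b'c).
\]
By A3 these products do not take both signs. Replace $(s,w_e,\bar w_e)$ by their negatives if necessary, which preserves A1 and A2. We may then assume that the products are nonnegative.

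Consider a monotone decision problem, and condition on $y^\circ$ under the reweighted law. By Theorem \ref{thm:reg}, the rewards $\E_\omega\{r(x,u)|s,y^\circ\}$ have increasing differences in $s$. Theorem \ref{thm:scalar} orders the conditional optimal rewards. Averaging over $y^\circ$ gives $J\geq\bar J$.

For $R_\ell$, the condition $b_e=0$ can always be arranged. Replace $x$ by $x-b_e(s+w_e)$. This subtracts an observed quantity, so it changes neither the optimal risk nor the values $b'c$ on $\ker A$. On any finite grid of estimates $\hat x$, the reward $-\ell(x-\hat x)$ has increasing differences. Hence the optimal risks over that grid are ordered. Finally, every estimator $\hat x$ is a pointwise limit of finite valued estimators $\hat x_k$ lying between $0$ and $\hat x$. These satisfy $\ell(x-\hat x_k)\leq\ell(x)+\ell(x-\hat x)$. Dominated convergence gives $R_\ell\leq\bar R_\ell$.

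\medskip
\emph{Statement 3 (Gaussian test).} For Gaussian noises, let $\Sigma$ denote conditional covariances given $y$. Then $\Sigma_{xe}=\Cov(x,w_e|y)=D_ek_e(D)$. If $e$ is sign consistent, Theorem \ref{thm:fkg} with $f=x$ and $g=\pm w_e$ shows that $\Sigma_{xe}$ does not take both signs.

Conversely, let $c$ be an elementary disturbance. Put $D_i=1$ on its support and let $D_i\to0$ elsewhere. The conditional covariance of $w$ is the inverse of the quadratic form $\sum_iv_i^2/D_i$ on $\ker A$. The vectors of $\ker A$ that vanish off the support of $c$ are the multiples of $c$. So this covariance converges to $cc'/\|c\|^2$, and $\Sigma_{xe}\to c_e(b'c)/\|c\|^2$. Hence $k_e$ takes both signs if $e$ is not sign consistent.

\medskip
\emph{Statement 2 (Necessity).} We choose variances at which the Kalman estimate makes no use of $w_e$. We then make another noise slightly non-Gaussian.

{\bf Step 1. Balanced variances.} By Statement 3, there are variance vectors with $\Sigma_{xe}>0$ and with $\Sigma_{xe}<0$. Move from the first to the second, changing one variance at a time. Stop when $\Sigma_{xe}$ first vanishes, and let $D_j$ be the variance being changed on arrival. By the rank one update formula, adding $\delta$ to $1/D_j$ changes $\Sigma_{xe}$ by
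\[
-\delta\,\Sigma_{xj}\Sigma_{je}/(1+\delta\,\Sigma_{jj}).
\]
Since $\Sigma_{xe}$ was positive just before, $\Sigma_{xj}\Sigma_{je}\neq0$. In particular $j\neq e$.

Rescale the noises to unit variance. The conditional covariance of $w$ is now the orthogonal projection $\Pi$ onto $\ker A$. Subtracting a linear function of $y$ from $x$ does not change the MMSE under any noise laws, so we may replace $b$ by $\Pi b$. Then
\begin{equation}\label{eq:bal}
Ab=0,\qquad b_e=0,\qquad b_j\neq0,\qquad\Pi_{je}\neq0 .
\end{equation}
The last property implies that column $e$ of $A$ is nonzero, so (\ref{eq:split}) is available. After subtracting a linear function of $y^\circ$, we may take $s$ independent of $y^\circ$. Write
\[
w_j=\kappa s+\eta'y^\circ+\zeta,
\]
with $\zeta$ Gaussian, possibly zero, and independent of $(s,y^\circ)$. Then $\Pi_{je}=-\kappa\Var(s|s+w_e)$. Hence $\kappa\neq0$ and $\Var s>0$.

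{\bf Step 2. Laplace noise is better at high frequency.} Give $w_e$ either of the two prescribed laws, in the rescaled units, and keep the other noises standard Gaussian. For real $\lambda$,
\begin{equation}\label{eq:freq}
\Var\E\{\cos\lambda w_j|y\}+\Var\E\{\sin\lambda w_j|y\}
=e^{-\lambda^2\Var\zeta}\;\E\big|\E\{e^{\ii\lambda\kappa s}|s+w_e\}\big|^2-e^{-\lambda^2}.
\end{equation}
For Gaussian $w_e$, the expected squared modulus equals $e^{-v\lambda^2}$ for some $v>0$.

For Laplace $w_e$ with scale $\beta$, the density of $s$ given $s+w_e=t$ is proportional to a Gaussian density times $e^{-|t-s|/\beta}$. Its derivative has one nonzero jump. Integrate by parts twice and use the Riemann--Lebesgue lemma. For every $t$, this shows that $\lambda^2|\E\{e^{\ii\lambda\kappa s}|s+w_e=t\}|$ has a positive limit as $\lambda\to\infty$. By Fatou's lemma, the expected squared modulus is at least a positive multiple of $\lambda^{-4}$ for large $\lambda$.

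Fix $\lambda$ so large that (\ref{eq:freq}) is larger under the Laplace law. Then for $h(t)=\cos\lambda t$ or $h(t)=\sin\lambda t$, the quantity $\Var\E\{h(w_j)|y\}$ is strictly larger under the Laplace law.

{\bf Step 3. Perturbation.} Let $\chi$ be the antiderivative of $h$ with $\E\chi(w_j)=0$. Multiply the density of $w_j$ by $1+\varepsilon\chi$. Since $\chi$ and its first two derivatives are bounded, the new density is log-concave for small $\varepsilon$. Write $\E_\varepsilon$ for expectation in the perturbed model.

In the unperturbed model, write $w=xb/\|b\|^2+w^\perp$. Because $b_e=0$, the variable $x$ is centered Gaussian and independent of $w^\perp$, under either law of $w_e$. By (\ref{eq:bal}), $y=Aw^\perp$. So $\E\{x|y\}=0$, and Gaussian integration by parts gives $\E\{x\chi(w_j)|y\}=b_j\E\{h(w_j)|y\}$. Therefore
\[
\E_\varepsilon\{x|y\}=\frac{\varepsilon\,b_j\,\E\{h(w_j)|y\}}{1+\varepsilon\,\E\{\chi(w_j)|y\}} .
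\]
As $h$ and $\chi$ are bounded, the MMSE equals
\[
\Var_\varepsilon x-\varepsilon^2b_j^2\,\Var\E\{h(w_j)|y\}+O(\varepsilon^3).
\]
The first term does not depend on the law of $w_e$, since $b_e=0$. By Step 2, the MMSE is strictly smaller under the Laplace law for small $\varepsilon>0$. \hfill\qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Corollary \ref{cor:tree}]
The network is a forest. Rescale the nodes so that all nonzero gains equal $1$. Let $c$ be an elementary disturbance that moves the target by $1$, and let $z$ be the resulting displacement of the nodes. Let $S$ be the connected component of $\{j:z_j=1\}$ that contains the target. No node of $S$ is polled. So the disturbance that produces the displacement $1_S$ is invisible, and its support is contained in that of $c$. By minimality, $z=1_S$.

At a root $e$ we have $c_e\in\{0,1\}$. At any other node, $c_e\neq0$ only if $S$ contains exactly one of $e$ and its parent. Since $S$ is connected, it must contain the one nearer to the target. This determines the sign of $c_e$.
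\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sp}]
The subspace of vectors $(b'c,c)$ is a direct sum over the components of its matroid. The elementary disturbances with $b'c\neq0$ correspond to the circuits through $0$, and these lie in $\mathcal M$. So we may assume that the matroid equals $\mathcal M$. The case of one element is trivial.

We use three published facts about Crapo's invariant $\beta(\mathcal M)$ of a connected matroid with at least two elements:
\begin{itemize}
\item It is positive and invariant under duality \cite{Cra67}.
\item It equals $1$ exactly for series-parallel matroids \cite{Bry71}.
\item It counts the bounded regions into which the hyperplanes $c_i=0$ cut the affine space $\{c:Ac=0,\ b'c=1\}$ \cite{Zas75,GZ83}.
\end{itemize}
The vertices of this arrangement are the elementary disturbances with $b'c=1$. If $\mathcal M$ is not series-parallel, there are two bounded regions. Some hyperplane $c_e=0$ separates them, and each has a vertex strictly on its own side. So node $e$ is not sign consistent.

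Conversely, consider any subspace whose minimal supports are the circuits of a series-parallel matroid. We show by induction that for every pair of coordinates, their product does not take both signs on the vectors of minimal support. Suppose the last extension added element $j$ to element $i$. For a series extension, $c_j$ is a fixed multiple of $c_i$ throughout the subspace, and the claim is inherited. For a parallel extension, one minimal vector is supported on $\{i,j\}$. The others are the old minimal vectors, either unchanged or with their entry at $i$ moved to $j$ and multiplied by a fixed constant. Again the claim is inherited.

The last assertion now follows from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
\emph{Statement 1.} Fix $i$. For a two state experiment, consider the convex region of pairs of acceptance probabilities of randomized tests. Blackwell dominance is equivalent to inclusion of these regions \cite{Bla53}. For increasing $f\in[0,1]^X$, let $T(f)=((Mf)_i,(Mf)_{i+1})$, and define $\bar T(f)$ likewise from $\bar M$. Both points lie on or above the diagonal. Inequality (\ref{eq:copos}) for $f$ and $\mathbf 1-f$ says exactly that $\bar T(f)$ lies in the triangle with vertices $(0,0)$, $T(f)$, $(1,1)$.

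For the TP2 sensor $B=[\mathbf 1-f,\ f]$, this triangle is the part of the region of $MB$ on or above the diagonal. Since (\ref{eq:copos}) is homogeneous in $f$, necessity follows.

For sufficiency, let $B$ be TP2, so that $\bar MB$ is TP2. By the Neyman--Pearson lemma, the upper vertices of its region are points $\bar T(f)$ with $f_x=\sum_{y\geq j}B_{xy}$. These $f$ are increasing, and $T(f)$ lies in the region of $MB$. Convexity and central symmetry of the regions give the inclusion.

\emph{Statement 2.} Let $\Delta f$ be the vector of increments of $f$. Then $\Delta(Mf)=G\,\Delta f$, where $G_{ij}=\sum_{k>j}(M_{i+1,k}-M_{ik})>0$ for $i,j<X$. The powers of $M$ converge to a positive matrix with equal rows. So $G^l\to0$, and the Perron root $\gamma$ of $G$ is less than $1$. By the Perron--Frobenius theorem, entrywise,
\[
G^{l+1}\leq(\gamma+o(1))\,G^l,\qquad M^{l+1}\geq(1-o(1))\,M^l .
\]
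Hence (\ref{eq:copos}) holds for the pair $(M^l,M^{l+1})$ when $l$ is large. If the ordering holds at depth $l$ for all TP2 sensors, applying it to the sensor $MB$ gives it at depth $l+1$. This proves that $l_*$ exists.

Finally, let $M$ be invertible. Blackwell dominance $M^{l+1}B=M^lBL$ implies $MB=BL$. With $B=[\mathbf 1-f,\ f]$ and $f$ a step vector, this puts $Mf$ in the span of $\mathbf 1$ and $f$. If it held for every step vector, $G$ would be diagonal. That is impossible for $X\geq3$.
\end{proof}

\end{document}
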